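\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Sig{\varSigma}
\def\hSig{\widehat{\varSigma}}
\def\Tree{\mathbb{T}}
\def\Nb{\mathcal{N}}
\def\Ridge{\mathsf{RidgeGraph}}
\def\Screen{\mathsf{Screen}}
\def\Repair{\mathsf{Repair}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand\thirdlevel[1]{\medskip\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{Spectral Methods for Finding the Leaves of a Multivariate Latent Tree}
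\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral algorithms for multivariate latent trees are told in advance which
observed coordinates make up each leaf. This work asks whether they need to be
told. We take a linear tree model with $k$-dimensional hidden variables and $n$
leaves of dimension $d$, and shuffle all $nd$ coordinates. We show that the
leaves, and then the tree, can be recovered exactly from second moments in time
polynomial in all the parameters, including $k$. The main new assumption is a
cohesion condition on the leaves, which a small random perturbation of the model
satisfies with high probability. Our Spectral Leaf Recovery algorithm allows $k$
to be as large as $d$ divided by logarithmic factors, and its sample size is
logarithmic in $n$. For well-conditioned leaves, a variant reaches
$k=\Omega(d)$, which is the largest possible order. The established tool for
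grouping observed variables is to test ranks of covariance submatrices. We prove
that any algorithm restricted to such tests needs $\exp(\Omega(k^2/d))$ of them,
even on instances that our algorithms solve in polynomial time.
\end{abstract}

\section{Introduction}

Latent tree models explain the dependence among many measurements by a hierarchy
of unobserved causes. When the nodes are random vectors, the models can also
accommodate dependence that is not tree-like at all. The coordinates within one
leaf (the genes of a pathway, say, or the stocks of an industry) may interact in
any way, provided they communicate with everything else through a
low-dimensional hidden parent.

The structure of such a model has two parts: a partition of the measured
coordinates into leaves, and a tree over those leaves. Anandkumar, Chaudhuri,
Hsu, Kakade, Song and Zhang~\cite{ACHKSZ} introduced the class of \emph{linear
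tree models} and showed how to learn the second part, by combining a spectral
quartet test with the recursive grouping procedure of~\cite{CTAW}. Later work
gave nonparametric~\cite{SLPX}, parallel~\cite{HNPCSA} and robust~\cite{ZT}
algorithms. All of these take the first part as input. The partition is learned
in the pouch latent tree models of~\cite{PZCW}, but by local search and without
a recovery guarantee.

This work concerns learning the partition. The question has no counterpart for
scalar leaves, and the freedom inside a multivariate leaf is what makes it
difficult. Two coordinates of one leaf need not be more correlated than two
coordinates of different leaves, and they are not independent given the hidden
variables. What marks out a leaf is collective: its cross-moment matrix with the
remaining coordinates has rank $k$, the hidden dimension.

Methods that group observed variables under hidden causes generally look for such
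rank deficiencies directly. Tetrad tests handle one-dimensional
causes~\cite{SSGS}. The algorithm of Huang et al.~\cite{HLXGZ} handles
hierarchies of $k$-dimensional causes by enumerating sets of $k+1$ variables. It
may use $p^{\Omega(k)}$ tests on $p$ coordinates, and it assumes that the observed
variables have independent noise. Sparse plus low-rank
decomposition~\cite{CSPW} allows dependent noise, but its deterministic
guarantees require incoherence and sufficiently sparse rows, while with three
leaves a third of every row is unconstrained. Low-rank cuts are also studied
under the names rank-width and branch-width, where the algorithms
of~\cite{OS,CKO} are efficient for each fixed $k$. The closest result that we know
to be polynomial in $k$ is due to Svitkina and Fleischer~\cite{SF}. They
approximate the sparsest cut of any submodular function, such as the rank of a
cut, within a factor $O(\sqrt{p/\log p})$, and they show that this is optimal given
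only function values. For leaves of dimension $d$, their guarantee says nothing
once $k$ is much larger than $\sqrt{d\log d}$.

We propose the \emph{Spectral Leaf Recovery} algorithm, which passes this
square-root barrier and finds the leaves exactly. It runs in polynomial time and
allows $k$ up to order $d/(\log^2 d\,\log(2/\tau))$, where $\tau$ measures how
strongly each leaf holds together. It is given neither $k$ nor the number of
leaves, and the leaves may have different, unknown sizes. As in~\cite{ACHKSZ},
the sample size grows only logarithmically with the number of leaves. For
constant $\tau$, a variant that uses more samples reaches $k=\Omega(d)$. We also
show that the barrier is real for rank tests, including Gaussian conditional
independence tests: any adaptive strategy needs $\exp(\Omega(k^2/d))$ of them.

The central device is a weighted graph built from ridge regression coefficients
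across an arbitrary bipartition of the coordinates. Very little of its weight
crosses the boundary of any leaf, yet it places a large weight inside every leaf
that the bipartition divides substantially. It can therefore take the place of
the maximum flow computation in the cut-matching game of Khandekar, Rao and
Vazirani~\cite{KRV}, which we analyze with the entropy potential of~\cite{KKOV}.
A screening step before the game keeps the sample size logarithmic in the number
of leaves, and a repair step after it makes the answer exact. The lower bound
adapts the hidden-set argument of~\cite{SF} to covariance matrices of tree
models. The results are theoretical: the constants are very large, and unlike
in~\cite{ACHKSZ}, the sample size depends explicitly on $d$.

\section{Preliminaries}

\subsection{Latent trees with shuffled coordinates}

Let $\Tree$ be a directed tree graphical model whose internal nodes are hidden
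random vectors in $\R^k$, and whose leaves $x_1,\dots,x_n$ are observed random
vectors of dimension at most $d$. We see independent copies of the vector
$z\in\R^p$ that lists all coordinates of all leaves in a fixed, unknown order.
The positions occupied by one leaf form a \emph{block} $X\subseteq[p]$. The goal
is to find the partition of $[p]$ into blocks.

Write $\Sig:=\E[zz^\top]$, and let $\Sig_{A,B}$ be its submatrix with rows $A$ and
columns $B$. We identify $\R^A$ with the vectors in $\R^p$ supported on $A$, and
write $A^c:=[p]\setminus A$. The $t$-th largest singular value of a matrix $F$ is
$\sigma_t(F)$, taken to be zero if $t$ exceeds a dimension of $F$. Unmarked norms
are Euclidean or spectral. We assume that $z$ has been multiplied by a scalar so
that
\begin{equation}\label{eq:scale}
\|\Sig_{X,X}\|\le1\qquad\text{for every block }X.
\end{equation}

\subsection{Assumptions on the model}

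Our first two conditions are inherited from~\cite{ACHKSZ}.

\begin{condition}[Linear leaves]\label{c:linear}
For each block $X$, with hidden parent $h$, there is a matrix
$C_X\in\R^{|X|\times k}$ such that $\E[z_X|h]=C_Xh$.
\end{condition}

Since $h$ separates $z_X$ from the other coordinates,
$\Sig_{X,X^c}=C_X\E[hz_{X^c}^\top]$ has rank at most $k$. Call $b\in\R^X$
\emph{private} if $C_X^\top b=0$. If $b$ is private, then $\Sig b$ is supported
on $X$.

\begin{condition}[Two correlated leaves]\label{c:corr}
There is $\gamma\in(0,1]$ such that for each block $X$, at least two other blocks
$X'$ satisfy $\sigma_k(\Sig_{X',X})\ge\gamma$.
\end{condition}

This forces $k\le|X|$. For comparison, the four conditions of~\cite{ACHKSZ} are
as follows. (i) Conditional means are linear along all edges. (ii) These linear
maps, and the matrices $\E[hh^\top]$, have rank $k$. (iii) Hidden nodes have
degree at least three, and
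$\det(\E[hg^\top])^2\le\rho^2\det(\E[hh^\top])\det(\E[gg^\top])$ for all distinct
hidden $h,g$, where $\rho<1$. (iv) Any three branches at a hidden node contain
three leaves, one each, whose pairwise cross-moments have $\sigma_k\ge\gamma$.
Condition~\ref{c:corr} follows by applying (iv) at the parent of the leaf.

These conditions do not determine the blocks. For example, suppose the two halves
of a leaf are independent given the parent, and each has a rank $k$ conditional
mean. Then the leaf is indistinguishable from a pair of sibling leaves. We
therefore need a condition saying that a leaf cannot be pulled apart.

\begin{condition}[Cohesion]\label{c:cohesion}
There are $\alpha\in(0,1/2]$ and $\tau\in(0,1]$ with the following property. Let
$X$ be a block and $m_X:=\lceil\alpha|X|\rceil$. For every partition $X=A\cup B$
with $1\le|A|\le|B|$, there is a subspace $V\subseteq\R^B$ of private vectors, of
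dimension $\min\{|A|,m_X\}$, such that
\[
\|\Sig_{A,B}\,b\|\ge\tau\|b\|\qquad\text{for all }b\in V.
\]
\end{condition}

In words, the two sides of any split of a leaf are correlated in many directions
that the parent does not explain. We think of $\alpha$ as a constant, while $\tau$
may be polynomially small. The condition does not compare correlations inside
leaves with those between leaves. It fails for some structured models, such as
those with diagonal $\Sig_{X,X}$, but it is typical in the sense of smoothed
analysis~\cite{ST}.

\begin{proposition}[Perturbed leaves are cohesive]\label{p:smooth}
Take any model satisfying Conditions~\ref{c:linear} and~\ref{c:corr}, with
$\|\Sig_{X,X}\|\le1/2$ and $|X|\ge\max\{16,8k\}$ for all blocks. Let
$0<\zeta\le1/12$. For each block, let $\Gamma_X$ be a symmetric $|X|\times|X|$
matrix with independent centered Gaussian entries, of variance $1/|X|$ above the
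diagonal and $2/|X|$ on it. With probability at least $1-3\sum_Xe^{-|X|/8}$, the
matrices $\zeta(3I+\Gamma_X)$ are positive semidefinite, and adding independent
centered noise with these covariances to the leaves gives a model that
satisfies~\eqref{eq:scale} and Conditions~\ref{c:linear}--\ref{c:cohesion}, with
the same $\gamma$, with $\alpha=1/8$, and with $\tau=10^{-5}\zeta^2$.
\end{proposition}

Our algorithms are given $d\le p$, $\alpha$, $\tau$ and $\gamma$, and they use the
derived parameters
\[
L:=\lfloor\log_2(1/\tau)\rfloor+1,\quad
\beta:=\frac{\alpha^2}{10^4},\quad
D:=2^{\lceil2/\alpha\rceil}\frac{17d}{\tau^2},\quad
\Delta:=\frac{\tau\gamma}{8},\quad
\epsilon:=\frac{\Delta}{dD}.
\]
They see the data only through a symmetric estimate $\hSig$, which we call
\emph{accurate} if $|\hSig_{ij}-\Sig_{ij}|\le\epsilon$ for all $i,j$. Running
times are for real arithmetic, with singular value decompositions and convex
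programs treated as polynomial-time primitives. All proofs are in the appendices.

\section{Ridge graphs}

The basic step of our algorithm turns a bipartition of a set $U$ of coordinates
into a weighted graph on $U$. The bipartition need not have anything to do with
the blocks. The construction is given in Algorithm~\ref{a:ridge}. For a symmetric
weight matrix $W$, we write $W(A,B):=\sum_{i\in A,j\in B}W_{ij}$, and we let
$\mathcal{L}_W$ be the Laplacian, so that
$(\mathcal{L}_Wf)_i=\sum_jW_{ij}(f_i-f_j)$.

\begin{algorithm}[ht]
\caption{$\Ridge(R,S)$.}\label{a:ridge}
\begin{algorithmic}[1]
\REQUIRE Disjoint sets $R,S\subseteq[p]$ with union $U$.
\ENSURE A symmetric nonnegative matrix $W$ indexed by $U$.
\STATE Let $F:=\hSig_{R,S}$. For each $t\in\{\tau,2\tau,\dots,2^{L-1}\tau\}$, let
$K_t:=tF(F^\top F+t^2I)^{-1}$.
\STATE For $i\in R$ and $j\in S$, let $W_{ij}:=W_{ji}:=\sum_t(K_t)_{ij}^2$. Set
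all other entries to zero.
\end{algorithmic}
\end{algorithm}

\subsection{Properties of the ridge graph}

In this section, we assume that Conditions~\ref{c:linear}--\ref{c:cohesion} hold,
that $\hSig$ is accurate, and that $|U|\le D$. Let $\ell:=18kL$.

\thirdlevel{Weight leaving a block:}
Inverting a matrix preserves the ranks of its off-diagonal blocks~\cite{FM}. Each
$K_t$ is part of an inverse whose norm is at most one, and a matrix of low rank
and bounded norm has small Frobenius norm. So a rank constraint turns into a
sparse cut.

\begin{lemma}[Small boundary]\label{l:leak}
Every vertex has weighted degree at most $1$ in $W$. Every block $X\subseteq U$
satisfies $W(X,U\setminus X)\le\ell$.
\end{lemma}

\thirdlevel{Weight inside a block:}
Each singular value between $\tau$ and $1$ is within a factor two of one of the
scales $t$. Weak and strong directions of dependence therefore contribute about
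equally, and $\tau$ enters only through $L$.

\begin{lemma}[Divided blocks are joined]\label{l:mass}
Every block $X\subseteq U$ satisfies
\[
W(X\cap R,X\cap S)\ge\tfrac2{25}\min\{|X\cap R|,|X\cap S|,m_X\}-\ell.
\]
\end{lemma}

Both lemmas hold for all bipartitions at once, so $R$ and $S$ may be chosen using
the data. Neither lemma requires anything of the other coordinates in $U$, which
will typically be fragments of other blocks.

\section{The Spectral Leaf Recovery algorithm}

Spectral Leaf Recovery (Algorithm~\ref{a:main}) has three phases.
\begin{itemize}
\item The subroutine $\Screen$ (Algorithm~\ref{a:screen}) encloses the block of
each coordinate $i$ in a set $\Nb(i)$ whose size does not depend on $n$. It runs
matching pursuit~\cite{MZ} and then repeatedly adds an approximate barycentric
spanner~\cite{AK}.
\item Inside each such set, every coordinate spreads a unit of probability mass
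along a sequence of ridge graphs. The bipartitions are chosen to separate
coordinates whose distributions still differ. The distributions become nearly
uniform on a block before much mass has escaped from it.
\item The subroutine $\Repair$ (Algorithm~\ref{a:repair}) either rejects a
candidate set or turns it into an exact block. It first discards all foreign
coordinates, along with a few correct ones, and then restores everything that is
missing.
\end{itemize}
A union of blocks may also have a cross-moment matrix of low rank. To avoid
returning such unions, candidates are examined in order of increasing size, and
blocks are removed as they are found.

\begin{algorithm}[ht]
\caption{Spectral Leaf Recovery.}\label{a:main}
\begin{algorithmic}[1]
\REQUIRE Estimate $\hSig$; parameters $d,\alpha,\tau,\gamma$; failure probability
$\eta$.
\ENSURE A collection of subsets of $[p]$.
\STATE Let $\Nb(i):=\Screen(i)$ for each $i\in[p]$, and let $\mathcal{P}$ be an
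empty list.
\FOR{each $U\in\{\Nb(i):i\in[p]\}$, with $\lceil\log_2(p/\eta)\rceil$ independent
runs}
\STATE Let $P$ be the identity matrix indexed by $U$.
\FOR{$\lceil6\beta^{-3}\ln^2d\rceil$ rounds}
\STATE Append the rows of $P$, as vectors in $\R^p$, to $\mathcal{P}$.
\STATE Draw a standard Gaussian $g\in\R^U$, and let
$R:=\{i\in U:\sum_j\sqrt{P_{ij}}\,g_j>0\}$.
\STATE Let $W:=\Ridge(R,U\setminus R)$, and replace $P$ by
$(I-\frac12\mathcal{L}_W)P$.
\ENDFOR
\ENDFOR
\STATE Let $\Omega:=[p]$.
\FOR{$s=1,\dots,d$}
\FOR{each $\pi\in\mathcal{P}$, as long as $|\Omega|\ge s$}
\STATE Let $Y$ consist of the $s$ elements of $\Omega$ at which $\pi$ is largest,
breaking ties arbitrarily.
\STATE If $\Repair(Y)$ returns a set, output that set and remove it from $\Omega$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Subroutine $\Screen(i)$.}\label{a:screen}
\begin{algorithmic}[1]
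\STATE Let $\theta:=\tau/(4\sqrt d)$, $a:=e_i$, and $U:=\{i\}$.
\WHILE{some $j\ne i$ has $|(\hSig a)_j|>2\theta$}
\STATE Replace $a$ by $a-\theta\sign((\hSig a)_j)e_j$, and add $j$ to $U$.
\ENDWHILE
\FOR{$\lceil2/\alpha\rceil$ rounds}
\STATE Find $J\subseteq U^c$ with $|J|\le|U|$ such that every column of
$\hSig_{U,U^c}$ is a linear combination of the columns of $\hSig_{U,J}$ with
coefficients in $[-2,2]$. Add $J$ to $U$.
\ENDFOR
\STATE Return $U$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Subroutine $\Repair(Y)$.}\label{a:repair}
\begin{algorithmic}[1]
\STATE Let $r:=\lfloor\alpha|Y|/3\rfloor$,
$\bar Y:=\bigl(\bigcup_{i\in Y}\Nb(i)\bigr)\setminus Y$, and
$F:=\hSig_{Y,\bar Y}$. If $\sigma_{r+1}(F)>\Delta$, return $\bot$.
\STATE Let $\Pi$ be the orthogonal projection onto the span of the left singular
vectors of $F$ with singular value above $\Delta$. Let
$Y_0:=\{i\in Y:\Pi_{ii}<3/4\}$.
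\STATE Return $Y_0$ together with every $j\notin Y_0$ for which some
$b\in\R^{Y_0}$ satisfies
\begin{equation}\label{eq:lp}
\|b\|_1\le\sqrt d/\tau\quad\text{and}\quad
\|\hSig_{Y_0^c,Y_0}\,b-e_j\|_\infty\le\epsilon\sqrt d/\tau.
\end{equation}
\end{algorithmic}
\end{algorithm}

Our main result is as follows.

\begin{theorem}\label{t:main}
Let $\eta\in(0,1)$. Assume Conditions~\ref{c:linear}--\ref{c:cohesion}, and
suppose that every block satisfies
\begin{equation}\label{eq:size}
|X|\ge126\,\beta^{-6}\cdot k\,L\,\ln^2(2|X|).
\end{equation}
If $\hSig$ is accurate, then with probability at least $1-\eta$, Spectral Leaf
Recovery outputs exactly the blocks. For fixed $\alpha$, its running time is
polynomial in $p$, $1/\tau$ and $\log(1/\eta)$. Moreover, if
$\E\exp(z_i^2/M^2)\le2$ for all $i$, where $M\ge1$, then the empirical
second-moment matrix of
\[
N\ge C_\alpha\,\frac{M^4d^4}{\tau^6\gamma^2}\,\ln\frac p\eta
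\]
independent samples is accurate with probability at least $1-\eta$. Here
$C_\alpha$ depends only on $\alpha$.
\end{theorem}

For example, suppose that all leaves have dimension $d$ and that they are
perturbed as in Proposition~\ref{p:smooth}, with $\zeta$ polynomially small in
$d$. Then the theorem allows $k$ of order $d/\log^3d$, whatever the dependence
inside the leaves was before the perturbation. Once the blocks are known, the
algorithm of~\cite{ACHKSZ} supplies the rest of the structure.

\begin{corollary}\label{c:tree}
Assume conditions (i)--(iv) of~\cite{ACHKSZ}, Condition~\ref{c:cohesion},
and~\eqref{eq:size}. Suppose that $|z_i|\le M$ almost surely for all $i$, where
$M\ge1$. Then with probability at least $1-\eta$, the blocks and the undirected
structure of $\Tree$ can be recovered in polynomial time from
\[
O_\alpha\left(\left(\frac{M^4d^4}{\tau^6\gamma^2}
+\frac{M^2k^2d}{\gamma^4(1-\rho)^2}\right)\ln\frac{nd}\eta\right)
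\]
samples of the shuffled vector $z$.
\end{corollary}

The logarithms in~\eqref{eq:size} can be traded for a power of $\tau$, if we
accept a sample size polynomial in $p$.

\begin{theorem}\label{t:linear}
Assume Conditions~\ref{c:linear}--\ref{c:cohesion}. Suppose that all blocks have
size $d$ and that $k\le10^{-6}\alpha^3\tau^4d$. There is a deterministic
polynomial-time algorithm that recovers the blocks from any positive semidefinite
$\hSig$ whose entries are within $\min\{\epsilon,1/p\}$ of those of $\Sig$.
\end{theorem}

Since Condition~\ref{c:corr} requires $k\le d$, this range of $k$ is optimal up to
a constant factor when $\alpha$ and $\tau$ are fixed.

Finally, we show that neither theorem can be matched by testing ranks. A
\emph{rank test} names two sets $I,J\subseteq[p]$, possibly overlapping, and
receives the exact value of $\rank(\Sig_{I,J})$. Tetrad tests are a special case.
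So are conditional independence tests for nondegenerate centered Gaussians,
because $z_A$ and $z_B$ are independent given $z_K$ exactly when
$\rank(\Sig_{A\cup K,B\cup K})=|K|$.

\begin{theorem}\label{t:lower}
Let $k\le d$. Consider the three-leaf model $x_a=C_ah+\xi_a\in\R^d$, where
$h\sim N(0,I_k)$ and $\xi_a\sim N(0,\Psi_a)$ are independent, and shuffle the $3d$
coordinates uniformly at random. For Lebesgue almost every
$(C_a,\Psi_a)_{a\le3}$, an adaptive randomized algorithm whose only access to
$\Sig$ is through $q$ rank tests finds the blocks with probability at most
\[
3q\exp\left(-\frac{k^2}{18d}\right)+6^{1-d}.
\]
\end{theorem}

The upper and lower bounds apply to the same instances. Draw each $C_a$ from a
density supported on matrices with singular values in $[1/4,1/2]$. Take
$\Psi_a=(3I+\Gamma_a)/12$, conditioned on the event in
Proposition~\ref{p:smooth}. These parameters have a density, and $\alpha$, $\tau$
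and $\gamma$ are absolute constants. For $k=\lfloor cd\rfloor$ with a small
constant $c$, the blocks can be found with polynomial time and polynomially many
samples, whereas $e^{\Omega(d)}$ rank tests are necessary.

{\small
\begin{thebibliography}{99}

\bibitem{ACHKSZ}
A.~Anandkumar, K.~Chaudhuri, D.~Hsu, S.~M. Kakade, L.~Song, and T.~Zhang.
Spectral methods for learning multivariate latent tree structure.
In \emph{Advances in Neural Information Processing Systems}, 2011.
arXiv:1107.1283.

\bibitem{AK}
B.~Awerbuch and R.~Kleinberg.
Online linear optimization and adaptive routing.
\emph{Journal of Computer and System Sciences}, 74(1):97--114, 2008.

\bibitem{CSPW}
V.~Chandrasekaran, S.~Sanghavi, P.~A. Parrilo, and A.~S. Willsky.
Rank-sparsity incoherence for matrix decomposition.
\emph{SIAM Journal on Optimization}, 21(2):572--596, 2011.

\bibitem{CKO}
M.~Choi, T.~Korhonen, and S.~Oum.
Branch-width of represented matroids in matrix multiplication time, 2026.
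arXiv:2605.14428.

\bibitem{CTAW}
M.~J. Choi, V.~Y.~F. Tan, A.~Anandkumar, and A.~S. Willsky.
Learning latent tree graphical models.
\emph{Journal of Machine Learning Research}, 12:1771--1812, 2011.

\bibitem{DS}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

\bibitem{FM}
M.~Fiedler and T.~L. Markham.
Completing a matrix when certain entries of its inverse are specified.
\emph{Linear Algebra and its Applications}, 74:225--237, 1986.

\bibitem{Hoe}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{HLXGZ}
B.~Huang, C.~Low, F.~Xie, C.~Glymour, and K.~Zhang.
Latent hierarchical causal structure discovery with rank constraints.
In \emph{Advances in Neural Information Processing Systems}, 2022.
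arXiv:2210.01798.

\bibitem{HNPCSA}
F.~Huang, U.~N. Niranjan, I.~Perros, R.~Chen, J.~Sun, and A.~Anandkumar.
Guaranteed scalable learning of latent tree models.
arXiv:1406.4566.

\bibitem{KKOV}
R.~Khandekar, S.~Khot, L.~Orecchia, and N.~K. Vishnoi.
On a cut-matching game for the sparsest cut problem.
Technical report, EECS Department, UC Berkeley, 2007.

\bibitem{KRV}
R.~Khandekar, S.~Rao, and U.~Vazirani.
Graph partitioning using single commodity flows.
\emph{Journal of the ACM}, 56(4), 2009.

\bibitem{MMV}
K.~Makarychev, Y.~Makarychev, and A.~Vijayaraghavan.
Approximation algorithms for semi-random partitioning problems.
In \emph{ACM Symposium on Theory of Computing}, 2012.

\bibitem{MZ}
S.~Mallat and Z.~Zhang.
Matching pursuits with time-frequency dictionaries.
\emph{IEEE Transactions on Signal Processing}, 41(12):3397--3415, 1993.

\bibitem{OS}
S.~Oum and P.~Seymour.
Approximating clique-width and branch-width.
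\emph{Journal of Combinatorial Theory, Series B}, 96(4):514--528, 2006.

\bibitem{PZCW}
L.~K.~M. Poon, N.~L. Zhang, T.~Chen, and Y.~Wang.
Variable selection in model-based clustering: to do or to facilitate.
In \emph{International Conference on Machine Learning}, 2010.

\bibitem{SSGS}
R.~Silva, R.~Scheines, C.~Glymour, and P.~Spirtes.
Learning the structure of linear latent variable models.
\emph{Journal of Machine Learning Research}, 7:191--246, 2006.

\bibitem{SJ}
A.~Sinclair and M.~Jerrum.
Approximate counting, uniform generation and rapidly mixing Markov chains.
\emph{Information and Computation}, 82(1):93--133, 1989.

\bibitem{SLPX}
L.~Song, H.~Liu, A.~Parikh, and E.~Xing.
Nonparametric latent tree graphical models: inference, estimation, and structure
learning, 2014. arXiv:1401.3940.

\bibitem{ST}
D.~A. Spielman and S.-H. Teng.
Smoothed analysis of algorithms: why the simplex algorithm usually takes
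polynomial time.
\emph{Journal of the ACM}, 51(3):385--463, 2004.

\bibitem{SF}
Z.~Svitkina and L.~Fleischer.
Submodular approximation: sampling-based algorithms and lower bounds.
\emph{SIAM Journal on Computing}, 40(6):1715--1737, 2011.

\bibitem{Ver}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem{ZT}
F.~Zhang and V.~Y.~F. Tan.
Robustifying algorithms of learning latent trees with vector variables.
In \emph{Advances in Neural Information Processing Systems}, 2021.
arXiv:2106.00885.

\end{thebibliography}
}

\appendix

\section{Sampling error and random perturbations}

\subsection{Accuracy of the empirical second moments}\label{s:sampling}

If $\E\exp(z_i^2/M^2)\le2$ for all $i$, then each product $z_iz_j$ has
subexponential norm at most $M^2$. Since $\epsilon\le1\le M^2$, Bernstein's
inequality~\cite[Chapter~2]{Ver} gives
\[
\Pr\bigl[|\hSig_{ij}-\Sig_{ij}|>\epsilon\bigr]\le2\exp(-cN\epsilon^2/M^4)
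\]
for an absolute constant $c>0$. Now take a union bound over the $p^2$ entries, and
substitute $\epsilon=\tau^3\gamma/(136\cdot2^{\lceil2/\alpha\rceil}d^2)$. This
proves the sample size assertion of Theorem~\ref{t:main}.

\subsection{Proof of Proposition~\ref{p:smooth}}

The noise changes neither the matrices $C_X$ nor the cross-moments between blocks.
Fix a block $X$, and put $\nu:=|X|$ and $m:=\lceil\nu/8\rceil$. In this proof,
$\Sig_{X,X}$ denotes the original matrix plus $\zeta(3I+\Gamma_X)$. We have
$\Pr[\|\Gamma_X\|>3]\le2e^{-\nu/4}$ by~\cite[Theorem~II.11]{DS}. When
$\|\Gamma_X\|\le3$, the added matrix is positive semidefinite and
$\|\Sig_{X,X}\|\le1/2+6\zeta\le1$.

Fix a partition $X=A\cup B$ with $1\le|A|\le|B|$, and a subset $A'\subseteq A$ of
size $a:=\min\{|A|,m\}$. The private vectors in $\R^B$ form a space of dimension
at least $\nu/2-k\ge3\nu/8\ge2m$. Let $O$ have $2m$ orthonormal columns in this
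space, chosen independently of $\Gamma_X$, and let $Z:=\Sig_{A',B}O$. For a unit
vector $w\in\R^{A'}$, the vector $Z^\top w\in\R^{2m}$ is Gaussian with covariance
$(\zeta^2/\nu)I$. Multiplying its maximum density by the volume of a ball gives
\[
\Pr\bigl[\|Z^\top w\|\le2\tau\bigr]
\le\Bigl(\frac{\nu}{2\pi\zeta^2}\Bigr)^m\frac{(4\pi\tau^2)^m}{m!}
\le\Bigl(\frac{16e\tau^2}{\zeta^2}\Bigr)^m,
\]
where we used $\nu\le8m$ and $m!\ge(m/e)^m$. There are at most $2^{8m}$ partitions,
and the unit sphere of $\R^{A'}$ has a $\tau$-net with at most $(3/\tau)^m$ points.
So, except with probability $(12288e\tau/\zeta^2)^m\le e^{-m}$, we have
$\|Z^\top w\|>2\tau$ for every partition and every net point.

If also $\|\Gamma_X\|\le3$, then $\|Z\|\le1$, and hence $\sigma_a(Z)\ge\tau$. The
image under $O$ of the row space of $Z$ is then a subspace $V$ as required in
Condition~\ref{c:cohesion}. The failure probability for this block is at most
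$2e^{-\nu/4}+e^{-m}\le3e^{-\nu/8}$.
\qed

\section{Analysis of the ridge graph}

\subsection{Comparison with an isolated block}

For a real symmetric matrix $H$ and $t>0$, define
$G_t(H):=t(H+\mathrm{i}tI)^{-1}$, where $\mathrm{i}^2=-1$. Then $\|G_t(H)\|\le1$,
and
\begin{equation}\label{eq:resolvent}
G_t(H)-G_t(H')=-t^{-1}G_t(H')(H-H')G_t(H).
\end{equation}
Suppose that $H=\left[\begin{smallmatrix}0&F\\F^\top&0\end{smallmatrix}\right]$.
Since $G_t(H)=t(H-\mathrm{i}tI)(H^2+t^2I)^{-1}$ and $H^2$ is block diagonal, the
upper right block of $G_t(H)$ is $tF(F^\top F+t^2I)^{-1}$. This matrix has the
singular vectors of $F$, with each singular value $\sigma$ replaced by
\[
f_t(\sigma):=\frac{t\sigma}{\sigma^2+t^2}.
\]

Fix a block $X\subseteq U$. We use three matrices of the above form, indexed by
$U=R\cup S$. The first, $\widehat H$, has $F=\hSig_{R,S}$. The second, $H$, is
obtained from $\widehat H$ by using $\Sig_{ij}$ in place of $\hSig_{ij}$ whenever
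$i$ or $j$ is in $X$. The third, $H^\circ$, is obtained from $H$ by zeroing the
entries between $X$ and $U\setminus X$. Let $E_t$ consist of the rows of
$G_t(\widehat H)-G_t(H^\circ)$ indexed by $X$.

\begin{lemma}\label{l:compare}
Summing over the $L$ scales, $\sum_t\|E_t\|_F^2\le\ell$.
\end{lemma}

\begin{proof}
We have $\|\widehat H-H\|_F^2\le2dD\epsilon^2\le\tau^2$. So
\eqref{eq:resolvent} gives $\|G_t(\widehat H)-G_t(H)\|_F\le1$ for $t\ge\tau$. Next,
$G_t(H^\circ)$ has no entries between $X$ and $U\setminus X$. By
\eqref{eq:resolvent}, the rows of $G_t(H)-G_t(H^\circ)$ indexed by $X$ therefore
form the matrix
\[
-t^{-1}\,G_t(H_{X,X})\,H_{X,U\setminus X}\,G_t(H)_{U\setminus X,U}.
\]
The nonzero part of $H_{X,U\setminus X}$ consists of two submatrices of
$\Sig_{X,X^c}$, so the displayed matrix has rank at most $2k$. It is part of a
difference of two contractions, so its spectral norm is at most $2$. Its squared
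Frobenius norm is thus at most $8k$. Hence $\|E_t\|_F^2\le2(8k+1)\le18k$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:leak}}

For $\sigma>0$, we have $f_t(\sigma)^2=1/(4\cosh^2\ln(t/\sigma))$. The function
$1/(4\cosh^2x)$ is unimodal, with maximum $1/4$ and integral $1/2$. The points
$\ln(t/\sigma)$ have spacing $\ln2$, so
\[
\sum_tf_t(\sigma)^2\le\frac14+\frac1{2\ln2}<1.
\]
Let $u_s$ be the left singular vectors of $\hSig_{R,S}$, with singular values
$\sigma_s$. The degree of $i\in R$ is
$\sum_s(u_s)_i^2\sum_tf_t(\sigma_s)^2\le1$. Vertices in $S$ are treated in the same
way.

For $i\in X$ and $j\in U\setminus X$, we have $G_t(H^\circ)_{ij}=0$, and so
$W_{ij}\le\sum_t|(E_t)_{ij}|^2$. Now apply Lemma~\ref{l:compare}.
\qed

\subsection{Proof of Lemma~\ref{l:mass}}

For $i\in X\cap R$ and $j\in X\cap S$,
\[
(K_t)_{ij}^2=|G_t(\widehat H)_{ij}|^2
\ge\tfrac12|G_t(H^\circ)_{ij}|^2-|(E_t)_{ij}|^2.
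\]
Summing, and using Lemma~\ref{l:compare}, gives
\[
W(X\cap R,X\cap S)\ge
\frac12\sum_s\sum_tf_t\bigl(\sigma_s(\Sig_{X\cap R,X\cap S})\bigr)^2-\ell.
\]
By Condition~\ref{c:cohesion} and~\eqref{eq:scale}, at least
$\min\{|X\cap R|,|X\cap S|,m_X\}$ of these singular values lie in $[\tau,1]$. For
each such $\sigma$, some scale satisfies $t\le\sigma<2t$, and then
$f_t(\sigma)\ge2/5$.
\qed

\section{Analysis of Spectral Leaf Recovery}

\subsection{Overview}

The proof of Theorem~\ref{t:main} follows the three phases of the algorithm.
\begin{enumerate}
\item The set $\Nb(i)$ contains the block of $i$ and has at most $D$ elements
(Lemma~\ref{l:screen}). So Lemmas~\ref{l:leak} and~\ref{l:mass} apply to it.
\item With probability at least $1/2$, a run on this set produces a distribution
close to uniform on the block (Lemma~\ref{l:mix}).
\item Whenever $\Repair$ returns a set, that set is a block, and it does return one
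when its input is close to a block (Lemma~\ref{l:repair}).
\end{enumerate}
Throughout this appendix, Conditions~\ref{c:linear}--\ref{c:cohesion} hold, $\hSig$
is accurate, and $k\le\alpha|X|/12$ for every block. The last inequality follows
from the hypotheses of either Theorem~\ref{t:main} or Theorem~\ref{t:linear}.

\subsection{Proof of Theorem~\ref{t:main}}

Both subroutines rely on the following consequence of cohesion.

\begin{lemma}[Isolating a coordinate]\label{l:isolate}
Let $X$ be a block, let $A\subseteq X$ have $|A|\le\alpha|X|$, and let $j\in A$.
There is $b\in\R^{X\setminus A}$ with $\|b\|\le1/\tau$ and
$\|b\|_1\le\sqrt d/\tau$ such that $\Sig b$ agrees with $e_j$ on $A\cup X^c$.
\end{lemma}

\begin{proof}
The space $V$ of Condition~\ref{c:cohesion} has dimension $|A|$, so
$\Sig_{A,X\setminus A}$ maps it bijectively onto $\R^A$. Let $b$ be the preimage of
$e_j$. Then $\|b\|\le1/\tau$, and $\Sig b$ vanishes on $X^c$ because $b$ is private.
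\end{proof}

\begin{lemma}[Screening]\label{l:screen}
If $i$ lies in the block $X$, then $X\subseteq\Nb(i)$ and $|\Nb(i)|\le D$. The set
$\Nb(i)$ is computed in time polynomial in $p$, $1/\tau$ and $1/\alpha$.
\end{lemma}

\begin{proof}
Consider the while-loop after at most $\theta^{-2}$ steps. Then
$\|a\|_1\le2/\theta$. Since $\epsilon\le\theta^2/2$, this gives
$\|(\hSig-\Sig)a\|_\infty\le\theta$. If another step is taken, with index $j$, then
$(\Sig a)_j$ has the sign of $(\hSig a)_j$ and has magnitude greater than $\theta$.
The step changes $a^\top\Sig a$ by
\[
-2\theta|(\Sig a)_j|+\theta^2\Sig_{jj}<-\theta^2.
\]
This quantity starts at $\Sig_{ii}\le1$ and is never negative. So the loop stops
after fewer than $\theta^{-2}$ steps. At that point $|U|\le17d/\tau^2$, the vector
$a$ is supported on $U$ with $a_i=1$, and $|(\Sig a)_j|\le3\theta$ for all
$j\ne i$.

We claim that now $|U\cap X|>\alpha|X|$. If not, apply Lemma~\ref{l:isolate} to
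$A=U\cap X$ and the coordinate $i$. The resulting $b$ has $b_i=0$, and $\Sig b$
agrees with $e_i$ on $U$. This gives the contradiction
\[
1=a^\top\Sig b\le3\theta\|b\|_1\le3/4.
\]

Each round of the for-loop at most doubles $|U|$, so $|U|\le D$ throughout. The set
$J$ is a $2$-approximate barycentric spanner of the columns within their span. It
exists and can be found in polynomial time~\cite{AK}. Consider a round that starts
with $A:=U\cap X$ and $B:=X\setminus U\ne\emptyset$. By accuracy,
\begin{equation}\label{eq:spanner}
\Sig_{A,B}=\Sig_{A,J}\,\Theta+E
\end{equation}
for a matrix $\Theta$ and an error $E$ whose entries are at most
$(1+2D)\epsilon\le3D\epsilon$ in magnitude. Thus $\|E\|\le3dD\epsilon<\tau$. There
are two cases.

Suppose that $|B|>\alpha|X|$. By Condition~\ref{c:cohesion}, at least $\alpha|X|$
singular values of $\Sig_{A,B}$ are at least $\tau$. The matrix $\Sig_{A,J}$ has
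rank at most $|J\cap X|+k$. So~\eqref{eq:spanner} implies
$|J\cap X|\ge\alpha|X|-k\ge\alpha|X|/2$.

Suppose that $|B|\le\alpha|X|$, and that some $j\in B$ is not in $J$.
Lemma~\ref{l:isolate}, applied to $B$, gives $b\in\R^A$ with $\|b\|\le1/\tau$,
$b^\top\Sig_{A,B}=e_j^\top$ and $b^\top\Sig_{A,J}=0$. Then~\eqref{eq:spanner} gives
$1=\|b^\top E\|<1$. So in this case $B\subseteq J$.

The first case occurs fewer than $2/\alpha$ times. Hence $X\subseteq U$ after
$\lceil2/\alpha\rceil$ rounds.
\end{proof}

To analyze the second phase, we compare it with a process confined to one block.

\begin{lemma}[Mixing before escape]\label{l:mix}
Let $X\subseteq U$ be a block satisfying~\eqref{eq:size}, where $|U|\le D$. Let $u$
be the uniform distribution on $X$. With probability at least $1/2$, one run on $U$
appends to $\mathcal{P}$ a vector $\pi$ with $\|\pi-u\|_1\le\alpha/8$.
\end{lemma}

\begin{proof}
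Put $\nu:=|X|$ and $T:=\lceil6\beta^{-3}\ln^2\nu\rceil$. We consider only the first
$T$ rounds. By~\eqref{eq:size},
\begin{equation}\label{eq:budget}
\nu\ge1/\beta\qquad\text{and}\qquad T\ell\le\beta^3\nu.
\end{equation}
Let $Q$ be the matrix indexed by $X$ that starts as the identity and is updated in
each round by $Q\leftarrow(I-\frac12\mathcal{L}_{W'})Q$, where $W':=W_{X,X}$. By the
degree bound in Lemma~\ref{l:leak}, the update matrices for both $P$ and $Q$ are
doubly stochastic, and so are $P$ and $Q$. Write $P_i$ and $Q_i$ for their rows.

\thirdlevel{The two processes stay close.}
For $i\in X$, one round replaces $P_i-Q_i$ by
\[
\sum_{j\in X}\bigl(I-\tfrac12\mathcal{L}_{W'}\bigr)_{ij}(P_j-Q_j)
+\frac12\sum_{j\in U\setminus X}W_{ij}(P_j-P_i).
\]
So $\sum_{i\in X}\|P_i-Q_i\|_1$ grows by at most $W(X,U\setminus X)\le\ell$ per
round. During the first $T$ rounds,
\begin{equation}\label{eq:drift}
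\sum_{i\in X}\|P_i-Q_i\|_1\le\beta^3\nu.
\end{equation}

\thirdlevel{Entropy never decreases.}
Let $\Phi:=\sum_{i\in X}\Ent(Q_i)$, where $\Ent$ is Shannon entropy in nats. Then
$0\le\Phi\le\nu\ln\nu$. Let $v_i:=\sqrt{Q_i}$, taken entrywise, which is a unit
vector. Let $\bar Q^{ij}:=(Q_i+Q_j)/2$. The updated row $i$ is a mixture that gives
weight $W_{ij}$ to $\bar Q^{ij}$ for each $j\in X$, and the remaining weight to
$Q_i$. By concavity of entropy, the new potential $\Phi'$ satisfies
\begin{align}
\Phi'-\Phi
&\ge\sum_{\{i,j\}\subseteq X}W_{ij}\bigl(2\Ent(\bar Q^{ij})-\Ent(Q_i)-\Ent(Q_j)\bigr)
\nonumber\\
&=\sum_{\{i,j\}\subseteq X}W_{ij}\bigl(\KL(Q_i\|\bar Q^{ij})+\KL(Q_j\|\bar Q^{ij})\bigr)
\ \ge\ \frac12\sum_{\{i,j\}\subseteq X}W_{ij}\|v_i-v_j\|^2.
\label{eq:gain}
\end{align}
The last step uses $\KL(\mu\|\mu')\ge\|\sqrt\mu-\sqrt{\mu'}\|^2$ and the triangle
inequality.

\thirdlevel{Entropy increases until the run succeeds.}
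Condition on the history before one of the first $T$ rounds, and suppose that
$\|P_i-u\|_1>\alpha/8$ for all $i\in X$. By~\eqref{eq:drift},
$\sum_{i\in X}\|Q_i-u\|_1\ge\alpha\nu/16$. The average of the rows of $Q$ is $u$,
and $\|Q_i-Q_j\|_1\le2\|v_i-v_j\|$ by Cauchy--Schwarz. Therefore
\[
\sum_{i,j\in X}\|v_i-v_j\|\ge\frac12\sum_{i,j\in X}\|Q_i-Q_j\|_1
\ge\frac\nu2\sum_{i\in X}\|Q_i-u\|_1\ge\frac{\alpha\nu^2}{32}.
\]
Let $y_i:=\langle v_i,g\rangle$ for $i\in X$, and let $a$ be the number of these
with the less frequent sign. The probability that $y_i$ and $y_j$ differ in sign is
the angle between $v_i$ and $v_j$ divided by that of a half turn, which is at least
$\|v_i-v_j\|/3.15$. At most $2\nu a$ ordered pairs differ in sign. Hence
$\E a\ge\alpha\nu/202$.

The algorithm splits $U$ according to the signs of
$\tilde y_i:=\langle\sqrt{P_i},g\rangle$. Call $i\in X$ \emph{marginal} if
$|y_i|\le\beta$ or $|y_i-\tilde y_i|>\beta$, and let $f$ be the number of marginal
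coordinates. Each $y_i$ is standard Gaussian, and
$\E(y_i-\tilde y_i)^2=\|\sqrt{Q_i}-\sqrt{P_i}\|^2\le\|Q_i-P_i\|_1$. So Markov's
inequality and~\eqref{eq:drift} give $\E f\le2\beta\nu$.

A non-marginal coordinate has $y_i>\beta$ if it is in $R$, and $y_i<-\beta$
otherwise. Thus $a':=\min\{|X\cap R|,|X\setminus R|\}$ is at least $a-f$. Since
$a'\le\nu/2$ and $2\alpha\le1$, we have $\min\{a',m_X\}\ge2\alpha a'\ge2\alpha a-f$.
Let $w$ be the total weight of the edges between non-marginal coordinates of $X$.
By Lemma~\ref{l:mass} and the degree bound,
\[
w\ge\tfrac2{25}(2\alpha a-f)-\ell-f\ge\tfrac{4\alpha}{25}a-2f-\ell.
\]
Recall that $\beta=\alpha^2/10^4$ and $\ell\le\beta\nu$. It follows that
$\E w\ge7\beta\nu-4\beta\nu-\beta\nu=2\beta\nu$.

Let $\mathcal{E}$ be the event that $(y_i-y_j)^2\le6\ln\nu\cdot\|v_i-v_j\|^2$ for
all $i,j\in X$. By the Gaussian tail bound, it fails with probability at most
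$\nu^2\cdot\nu^{-3}\le\beta$. Since $w\le\nu$, we get
$\E[w\mathbf{1}_{\mathcal{E}}]\ge\beta\nu$. Every edge counted in $w$ joins $R$ to
its complement, so on $\mathcal{E}$ it has $\|v_i-v_j\|^2\ge4\beta^2/(6\ln\nu)$.
Now~\eqref{eq:gain} yields
\[
\E[\Phi'-\Phi]\ge\frac{\beta^3\nu}{3\ln\nu}.
\]

Finally, let $\delta$ be the probability that no suitable vector is appended in the
first $T$ rounds. In each of these rounds, the last bound applies with probability
at least $\delta$, and otherwise $\Phi$ does not decrease. So
$\delta\,T\beta^3\nu/(3\ln\nu)\le\nu\ln\nu$, which gives $\delta\le1/2$.
\end{proof}

The next lemma lets the algorithm try every candidate without knowing which ones
are good.

\begin{lemma}[Repair]\label{l:repair}
Let $|Y|=s$ with $1\le s\le d$, and suppose that every block meeting $Y$ has size at
least $s$.
\begin{enumerate}
\item $\Repair(Y)$ returns either $\bot$ or a block that meets $Y$.
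\item If $X$ is a block with $|X|=s$ and $|Y\setminus X|\le\alpha s/8$, then
$\Repair(Y)$ returns $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F^*:=\Sig_{Y,\bar Y}$. It has at most $d$ rows and $dD$ columns, so
$\|F-F^*\|\le\Delta$. By Lemma~\ref{l:screen}, every block that meets $Y$ is
contained in $Y\cup\bar Y$. Suppose that the subroutine does not return $\bot$.
Then $\sigma_{r+1}(F^*)\le2\Delta<\tau$.

\thirdlevel{The candidate is close to one block.}
Call a block $X$ \emph{minor} if $0<|X\cap Y|\le|X|/2$, and \emph{major} if
$|X\cap Y|>|X|/2$. For each minor block, Condition~\ref{c:cohesion} gives a space of
private vectors in $\R^{X\setminus Y}$, of dimension $\min\{|X\cap Y|,m_X\}$. The
matrix $F^*$ maps this space into $\R^{X\cap Y}$, with $\|F^*b\|\ge\tau\|b\|$.
Spaces belonging to different blocks are orthogonal, and so are their images. The
inequality therefore holds on their direct sum, which must have dimension at most
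$r$. The same argument applies to the major blocks and the transpose of $F^*$. Thus
\[
\sum_{X\text{ minor}}\min\{|X\cap Y|,m_X\}\le r,\qquad
\sum_{X\text{ major}}\min\{|X\setminus Y|,m_X\}\le r.
\]
All these blocks have $m_X\ge\alpha s>r$, so $m_X$ can be dropped from both minima.
The union of the major blocks then has size between $s-r>0$ and $s+r<2s$. So there
is exactly one major block $X$, and it satisfies $|Y\setminus X|\le r$ and
$|X\setminus Y|\le r$.

\thirdlevel{All foreign coordinates are discarded.}
Let $j\in Y\setminus X$, and let $X'$ be its block. We have
$|X'\cap Y|\le r\le\alpha|X'|$. So Lemma~\ref{l:isolate} gives $b\in\R^{\bar Y}$
with $F^*b=e_j$ and $\|b\|\le1/\tau$. Then
\[
\|(I-\Pi)e_j\|\le\|(I-\Pi)Fb\|+\|(F^*-F)b\|\le2\Delta/\tau\le1/4.
\]
Hence $\Pi_{jj}\ge15/16$ and $j\notin Y_0$. This shows that $Y_0\subseteq X$. The
trace of $\Pi$ is at most $r$, so $|Y\setminus Y_0|\le4r/3$, and therefore
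$|X\setminus Y_0|\le7r/3\le\alpha|X|$.

\thirdlevel{Exactly the missing coordinates are restored.}
If $j\in X\setminus Y_0$, then the vector given by Lemma~\ref{l:isolate} for
$A=X\setminus Y_0$ satisfies~\eqref{eq:lp}, by accuracy. Conversely, suppose that
$j\notin X$ and that $b$ satisfies~\eqref{eq:lp}. Put
$\kappa:=2\epsilon\sqrt d/\tau$, and note that $\kappa\sqrt d\le\gamma/4$. Every
entry of $\Sig b-e_j$ outside $X$ has magnitude at most $\kappa$. Let $b_0$ be the
orthogonal projection of $b$ onto $\range(C_X)$. Since $b-b_0$ is private, $\Sig b$
and $\Sig b_0$ agree outside $X$. By Cauchy--Schwarz and~\eqref{eq:scale},
\[
3/4\le1-\kappa\le(\Sig b_0)_j\le\|b_0\|.
\]
By Condition~\ref{c:corr}, some block $X'\ne X$ with $j\notin X'$ has
$\sigma_k(\Sig_{X',X})\ge\gamma$. The row space of $\Sig_{X',X}$ lies in
$\range(C_X)$ and has dimension $k$, so it equals $\range(C_X)$. Therefore
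\[
\gamma\|b_0\|\le\|\Sig_{X',X}\,b_0\|\le\kappa\sqrt d\le\gamma/4,
\]
which is a contradiction. So the subroutine returns $X$, proving the first claim.

For the second claim, delete from $F^*$ the rows in $Y\setminus X$ and the columns
in $X\setminus Y$. What remains is a submatrix of $\Sig_{X,X^c}$. So
$\rank(F^*)\le k+\alpha s/4\le\alpha s/3$, and hence $\sigma_{r+1}(F)\le\Delta$.
The subroutine thus returns the unique major block, which is $X$.
\end{proof}

We can now finish the proof of Theorem~\ref{t:main}. Apply Lemmas~\ref{l:screen}
and~\ref{l:mix}, and take a union bound over the at most $p$ blocks. With
probability at least $1-\eta$, the list $\mathcal{P}$ contains, for every block
$X$, a vector $\pi^X$ within $\ell_1$ distance $\alpha/8$ of the uniform
distribution on $X$. Assume that this happens.

We show by induction that throughout stage $s$ of the final loop, $\Omega$ is a
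union of blocks of size at least $s$. This is true at the start of stage $1$. By
the first part of Lemma~\ref{l:repair}, only blocks contained in $\Omega$ are
output and removed, so it remains true during a stage.

It remains to check that a block $X$ of size $s$ is removed during stage $s$.
Suppose that $X$ is still in $\Omega$ when $\pi^X$ is examined, and let $Y$ be the
resulting candidate. Pair each $j\in Y\setminus X$ with a different
$j'\in X\setminus Y$. Since $\pi^X_j\ge\pi^X_{j'}$, we have
$|\pi^X_j|+|\pi^X_{j'}-1/s|\ge1/s$. Summing over the pairs gives
$|Y\setminus X|\le\alpha s/8$, and so $\Repair(Y)$ returns $X$.

After stage $d$, therefore, every block has been output, and nothing else has. The
list $\mathcal{P}$ has polynomial length. Each ridge graph takes one singular value
decomposition, and each call to $\Repair$ takes one singular value decomposition
and at most $p$ linear programs. The sample size bound was proved in
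Appendix~\ref{s:sampling}.
\qed

\subsection{Proof of Corollary~\ref{c:tree}}

First recover the blocks by Theorem~\ref{t:main}. Each estimated cross-moment
matrix between two blocks has error at most $d\epsilon\le\gamma/8$. So $k$ is the
largest number of singular values above $\gamma/2$ in any of these matrices. Pad
all leaves with zeros to dimension $d$.

Theorem~1 of~\cite{ACHKSZ} states the following. Assume (i)--(iv) and
$\|x_a\|\le M_0$ almost surely. Then Spectral Recursive Grouping, with the
thresholds prescribed there, returns the undirected tree with probability at least
$1-\eta$, provided that
\[
N>\frac{200k^2Bt}{\omega^2}+\frac{7kM_0^2t}{\omega},\qquad
\omega:=\frac{\gamma^2(1-\rho)}{\max_{a\ne b}\|\E[x_ax_b^\top]\|}.
\]
Here $B=\max_{a,b}\|\E[\|x_a\|^2x_bx_b^\top]\|$, and $t$ is a quantity that is at
most $4\ln(4dn/\eta)$. In our setting we may take $M_0^2=dM^2$,
and~\eqref{eq:scale} gives $B\le dM^2$ and $\omega\ge\gamma^2(1-\rho)$. Use both
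theorems with $\eta/3$ in place of $\eta$.
\qed

\subsection{Proof of Theorem~\ref{t:linear}}

We keep $\Screen$ and $\Repair$, and obtain the candidates from a semidefinite
program, in the spirit of the recovery of planted expanders in~\cite{MMV}. It is
enough to find one block inside a given union $\Omega$ of $q$ blocks, since we can
then remove that block and repeat.

Let $G:=(\hSig_{\Omega,\Omega}+I)^{-1}$. Let $G^\circ$ be the block diagonal matrix
with diagonal blocks $(\Sig_{X,X}+I)^{-1}$ for $X\subseteq\Omega$. We use the
resolvent identity as in Lemma~\ref{l:compare}. The rows of
$(\Sig_{\Omega,\Omega}+I)^{-1}-G^\circ$ in any one block have rank at most $k$.
They have norm at most $1$, since both matrices are positive semidefinite
contractions. Also,
$\|G-(\Sig_{\Omega,\Omega}+I)^{-1}\|_F\le\|\hSig-\Sig\|_F\le1$. Hence
\begin{equation}\label{eq:global}
\|G-G^\circ\|_F^2\le(\sqrt{qk}+1)^2\le4qk.
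\end{equation}

The algorithm finds a feasible $Z$ whose value is within $1$ of the optimum of
\[
\text{minimize}\ \ \sum_{i,j\in\Omega}G_{ij}^2(1-Z_{ij})
\quad\text{subject to}\quad
Z\succeq0,\ \ Z_{ii}=1\ (i\in\Omega),\ \ \|Z\|_F^2\le qd^2.
\]
It then calls $\Repair$ on the positions of the $d$ largest entries of each row of
$Z$.

Let $Z^*_{ij}$ be $1$ if $i$ and $j$ share a block, and $0$ otherwise. This matrix
is feasible, and by~\eqref{eq:global} its value is at most $4qk$. So the value of
$Z$ is at most $5qk$. Using $0\le1-Z_{ij}\le2$ and
$(G^\circ_{ij})^2\le2G_{ij}^2+2(G-G^\circ)_{ij}^2$, we obtain
\begin{equation}\label{eq:energy}
\sum_{i,j}(G^\circ_{ij})^2(1-Z_{ij})\le26qk.
\end{equation}

The weights $(G^\circ_{ij})^2$ define a graph on each block $X$, with degrees at
most $1$. For a partition $X=A\cup B$ with $1\le|A|\le|B|$,
\[
G^\circ_{A,B}=-(\Sig_{A,A}+I)^{-1}\,\Sig_{A,B}\,G^\circ_{B,B}.
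\]
Both outer factors have all eigenvalues at least $1/2$. So
Condition~\ref{c:cohesion} gives
\[
\|G^\circ_{A,B}\|_F^2\ge\frac{\tau^2}{16}\min\{|A|,m_X\}\ge\phi|A|,
\qquad\text{where }\phi:=\frac{\alpha\tau^2}8.
\]
Add loops to make all degrees equal to $1$. By Cheeger's inequality~\cite{SJ}, the
second smallest eigenvalue of the Laplacian is at least $\phi^2/2$. Write $Z$ as the
Gram matrix of unit vectors $v_i$, so that $2(1-Z_{ij})=\|v_i-v_j\|^2$. Applying the
eigenvalue bound to each coordinate of these vectors gives
\[
\sum_{i,j\in X}(G^\circ_{ij})^2(1-Z_{ij})
\ge\frac{\phi^2}{2d}\sum_{i,j\in X}(1-Z_{ij}).
\]
Together with~\eqref{eq:energy}, this implies
\[
\|Z-Z^*\|_F^2\le2qd^2-2\langle Z,Z^*\rangle
=2\sum_{X\subseteq\Omega}\sum_{i,j\in X}(1-Z_{ij})\le\frac{104\,qkd}{\phi^2}.
\]

So one of the $qd$ rows of $Z$ is within squared distance $104k/\phi^2$ of the
indicator vector of a block $X$. Let $Y$ be the candidate from this row. Pair each
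$j\in Y\setminus X$ with a different $j'\in X\setminus Y$. The entry at $j$ is at
least the entry at $j'$, so each pair contributes at least $1/2$ to the squared
distance. Therefore
\[
|Y\setminus X|\le\frac{208k}{\phi^2}\le\frac{\alpha d}8.
\]
By Lemma~\ref{l:repair}, this call to $\Repair$ returns $X$, and no call returns
anything other than $\bot$ or a block in $\Omega$.
\qed

\section{Analysis of rank tests}

In the model of Theorem~\ref{t:lower}, we have $\Sig=CC^\top+\Psi$, where $C$ has
$k$ columns and $\Psi$ vanishes between different blocks. We first show that a test
is uninformative unless it is noticeably unbalanced on some block. Write
$[x]_+:=\max\{x,0\}$.

\begin{lemma}[Generic ranks]\label{l:generic}
For almost every choice of the parameters, the following holds for all $I,J$ with
$|I|\le|J|$. If $\sum_X\bigl[|I\cap X|-|J\cap X|\bigr]_+\le k$, then
$\rank(\Sig_{I,J})=|I|$.
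\end{lemma}

\begin{proof}
There are finitely many pairs $(I,J)$, and minors are polynomials in $(C,\Psi)$. So
for each pair it suffices to exhibit one choice of $C$ and of a symmetric, block
diagonal $\Psi$ that gives rank $|I|$. This $\Psi$ need not be positive definite.

Start with $C=0$ and $\Psi=0$, and give each $i\in I$ a different partner in $J$ as
follows. If $i\in I\cap J$, its partner is $i$ itself, and we set $\Psi_{ii}=1$.
Next, inside each block, pair as many elements $i\in I\setminus J$ as possible with
elements $j\in J\setminus I$, and set $\Psi_{ij}=\Psi_{ji}=1$. By hypothesis, at
most $k$ elements of $I\setminus J$ are left. Since
$|J\setminus I|\ge|I\setminus J|$, each of them can be paired with an unused
$j\in J\setminus I$. For each such pair, set a new column of $C$ to $e_i+e_j$. The
submatrix of $CC^\top+\Psi$ whose rows are $I$ and whose columns are the partners is
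a permutation matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Fix parameters for which Lemma~\ref{l:generic} holds; its conclusion does not depend
on the order of the coordinates. Consider a fixed test $(I,J)$. By symmetry we may
assume that $|I|\le|J|$. For each of the three leaves, its block $X$ is a uniformly
random $d$-subset of $[3d]$. So $|I\cap X|-|J\cap X|$ is a sum of $d$ values drawn
without replacement from a population in $[-1,1]$ with nonpositive mean.
Hoeffding's inequality for sampling without replacement~\cite{Hoe} gives
\[
\Pr\bigl[|I\cap X|-|J\cap X|>k/3\bigr]\le\exp\left(-\frac{k^2}{18d}\right).
\]
Hence, except with probability $3\exp(-k^2/(18d))$, the test returns the default
answer $\min\{|I|,|J|\}$.

Now fix the random choices of the algorithm, and simulate it for at most $q$ tests,
giving the default answer to each. This determines a sequence of tests and at most
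one output, none of which depends on the shuffle. Except with probability
$3q\exp(-k^2/(18d))$, the true answers to these tests are the default ones, and then
the actual run coincides with the simulated one. The true partition is uniform over
\[
\binom{3d-1}{d-1}\binom{2d-1}{d-1}\ge6^{d-1}
\]
possibilities, so the simulated output is correct with probability at most
$6^{1-d}$. Averaging over the random choices of the algorithm completes the proof.
\end{proof}

\end{document}
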